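\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sinc}{sinc}

\title{The critical step size of the accelerated inexact gradient method on smooth nonconcave log likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated iterated filtering maximizes a likelihood by passing approximate scores to a momentum recursion. Its theory gives the rate $N^{-(1+\delta)}$, $\delta\le1$, for concave log likelihoods, and uses a different, unaccelerated step size policy for nonconcave ones. We determine how much acceleration is possible when concavity is not known. Suppose that the $p$th derivative of the log likelihood is bounded on $\R^d$ by a given $L_p\in(0,\infty]$, with $L=L_2$ finite, and that the initial log likelihood is within a given $\Delta$ of the supremum. Put $\Lambda_k=\sup_{p\ge2}L_p^{-2/p}(k/\Delta)^{1-2/p}$. Consider deterministic methods that see only $N$ scores and never lose more than $\Delta$ in log likelihood. On concave problems, none of them can guarantee an error of smaller order than $R^2/(N\Lambda_N)$ uniformly in the distance $R$ to a maximizer. Under a monotone policy, one step size of at least $10^5\Lambda_k$ makes the recursion diverge on some univariate analytic log likelihood. Conversely, a predetermined policy with step sizes of order $\min\{\Lambda_k,k/L\}$ has concave error $O(LR^2/N^2+R^2/(N\Lambda_N))$ and keeps the nonconcave $O(1/N)$ rate, provided that the score errors are small in suitable weighted sums. The best rate in this sense is $N^{-3/2}$ with derivatives bounded up to order four, and $(\log N)^2/N^2$ under analytic bounds.
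\end{abstract}

\section{Introduction}

Simulation-based inference makes it possible to fit partially observed Markov process models whose transition densities cannot be evaluated. Iterated filtering \cite{ionides06,ionides11} does so by perturbing the parameters inside a particle filter and reading an approximate score from the perturbed filter. Sharper approximations of this kind were given in \cite{doucet13,nguyen17}. Nguyen \cite{nguyen18} proposed to feed them to the accelerated gradient recursion of Ghadimi and Lan \cite{gl16}, and analyzed the resulting accelerated inexact gradient (AIG) method. Write $f$ for the negative log likelihood. If $f$ is convex, step sizes of order $k^\delta$, $\delta\le1$, give an error of order $N^{-(1+\delta)}$ after $N$ iterations. For general $f$, nearly constant step sizes give a squared gradient of order $1/N$. A user seldom knows which case applies. We therefore ask how large $\delta$ can be if the same policy has to work in both.

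For $\delta=1$ the question was raised by Ghadimi and Lan \cite[Section 2.1]{gl16}, who obtained a uniform treatment for a proximal version with bounded iterates. Later methods cover both cases on the whole space by comparing function values \cite{lilin15,glz19}, which AIG does not use. Another line of work exploits a Lipschitz Hessian to find stationary points faster than gradient descent. It controls the momentum by convexity tests, restarts or a velocity threshold \cite{carmon17,lilin23,ushiyama26}, or it randomizes the coefficients \cite{hermant26}. For the heavy-ball method, cycles can persist under higher-order smoothness \cite{goujaud}, while the recent preprint \cite{verlet26} obtains acceleration from Verlet energies, using bounds on higher derivatives and on the initial objective. That preprint is the closest to ours in technique. We know of no earlier work that determines, under higher-order smoothness, which convex rates are compatible with a nonconvex guarantee.

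We make three contributions. All concern a class of functions on $\R^d$ described by arbitrary derivative bounds and a bound on the initial gap, and all have absolute constants. First, we prove a lower bound on the convex rate of every deterministic gradient-only method whose output is never much worse than its starting point. Second, we show that AIG with a monotone policy diverges on some member of the class as soon as one step size exceeds a constant multiple of an explicit critical value $\Lambda_k$. Third, we give a predetermined policy, without restarts or function values, that converges on the whole class and tolerates small biases. It attains our lower bound up to the classical $L/N^2$ term. With bounds on the derivatives up to order $q$, the largest admissible exponent is $\delta=1-2/q$. For the four derivatives on which the score approximation of \cite{nguyen18} rests, it is $\delta=1/2$.

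Section \ref{sec:background} recalls the setting, and Section \ref{sec:main} states the results. Section \ref{sec:examples} evaluates them for several smoothness classes, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Background on accelerated iterated filtering}\label{sec:background}

Let $\ell(\theta)$, $\theta\in\R^d$, be the log likelihood of fixed data $y^*$. Perturb the parameter to $\breve\Theta=\theta+\tau Z$, where $Z$ is symmetric with nonsingular covariance $\Sigma$. If $\ell$ has four continuous derivatives and suitable tail conditions hold, then \cite{doucet13}
\[
\tau^{-2}\Sigma^{-1}\,\mathbb E(\breve\Theta-\theta\mid y^*)=\nabla\ell(\theta)+O(\tau^2).
\]
Iterated filtering approximates such expectations by sequential Monte Carlo. This formula only motivates our setting. We put $f=-\ell$ and collect the bias and the Monte Carlo error of iteration $k$ in one vector $\epsilon_k$. Our bounds hold for each realization of these vectors.

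\medskip
\noindent\textbf{Algorithm 1} (AIG). Given $\theta_0^{ag}=\theta_0$ and a policy $(\alpha_k,\beta_k,\lambda_k)$, compute for $k=1,2,\dots$
\begin{align*}
\theta_k^{md}&=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_{k-1},&
\hat g_k&=\nabla f(\theta_k^{md})+\epsilon_k,\\
\theta_k&=\theta_{k-1}-\lambda_k\hat g_k,&
\theta_k^{ag}&=\theta_k^{md}-\beta_k\hat g_k.
\end{align*}

This is the recursion used in the proofs of \cite{gl16,nguyen18}. The noise assumption of \cite{nguyen18} also asks for a bounded parameter set, but the recursion contains no projection, and we study it on $\R^d$.

Put $A_0=0$ and $A_k=\lambda_1+\dots+\lambda_k$. We call a policy \emph{monotone} if
\begin{equation}\label{eq:monotone}
\beta_k=\beta>0,\qquad 0<\lambda_1\le\lambda_2\le\cdots,\qquad \alpha_k=\lambda_k/A_k\le 2/k .
\end{equation}
The convex policy in Theorem 4(b) of \cite{nguyen18}, with the scale factor $a>0$ that appears in its proof, is
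\begin{equation}\label{eq:source}
\beta_k=\frac1{2L},\qquad \lambda_k=a\bigl(k^{1+\delta}-(k-1)^{1+\delta}\bigr),\qquad
\alpha_k=1-\Bigl(1-\frac1k\Bigr)^{1+\delta},
\end{equation}
where $L$ is a Lipschitz constant of $\nabla f$ and $0\le\delta\le1$. It is monotone, and $\lambda_k\ge ak^\delta$. The convex policy $\alpha_k=2/(k+1)$, $\beta_k=1/(2L)$, $\lambda_k=k/(4L)$ of \cite{gl16} is monotone as well.

\section{The critical step size}\label{sec:main}

Fix $\theta_0$, a number $\Delta>0$, and numbers $L_p\in(0,\infty]$ for the integers $p\ge2$, with $L:=L_2<\infty$. An infinite $L_p$ imposes no condition. Let $\F$ be the class of functions $f:\R^d\to\R$ that satisfy the next two assumptions.

\begin{assumption}\label{ass:smooth}
Whenever $L_p<\infty$, $f$ is $p$ times continuously differentiable and the operator norm of $D^pf$ is at most $L_p$ everywhere.
\end{assumption}

\begin{assumption}\label{ass:gap}
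$f(\theta_0)-\inf f\le\Delta$.
\end{assumption}

Up to an additive constant, every $f\in\F$ is a negative log likelihood, namely that of a success with probability $\exp(\inf f-f(\theta))$. Define
\begin{equation}\label{eq:critical}
r_k=\sup_{p\ge2}\Bigl(\frac{\Delta}{kL_p}\Bigr)^{1/p},\qquad
\Lambda_k=\frac{k\,r_k^2}{\Delta}=\sup_{p\ge2}L_p^{-2/p}\Bigl(\frac k\Delta\Bigr)^{1-2/p}.
\end{equation}
Informally, $r_k$ is the shortest distance over which $f$ can rise by $\Delta/k$ without this being visible in the gradients at the two ends. We call $\Lambda_k\in[1/L,\infty]$ the critical step size.

A \emph{gradient method with budget $N$} is a deterministic rule that chooses $N$ points one after another, receives the exact value of $\nabla f$ at each, and returns a point $\hat\theta$. It may adapt to the gradients in any way, and it may know $N$, $\Delta$ and all $L_p$. We call it \emph{safe} if $f(\hat\theta)\le f(\theta_0)+\Delta$ for every $f\in\F$. We say that it has \emph{convex rate} $\gamma$ if
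\[
f(\hat\theta)-\min f\le\gamma R_f^2
\]
for every convex $f\in\F$ that has a minimizer. Here $R_f$ is the distance from $\theta_0$ to the nearest minimizer.

\begin{theorem}\label{thm:lower}
In every dimension $d\ge1$, a safe gradient method with budget $N\ge1$ and convex rate $\gamma$ satisfies
\[
\gamma\ge\frac1{(64\pi)^2\,N\Lambda_N}.
\]
\end{theorem}

For AIG the failure is stronger. It occurs on a single function and persists at every iteration.

\begin{theorem}\label{thm:diverge}
Let $d=1$. Consider a monotone policy such that $\lambda_n\ge10^5\Lambda_n$ for at least one $n$. Then there are $s>0$ and a real analytic $f\in\F$, with $f(\theta)\to\infty$ as $|\theta|\to\infty$, on which Algorithm 1 with $\epsilon_k=0$ satisfies
\[
f'(\theta_k^{md})=-s\ \text{ for all }k\ge1,\qquad f(\theta_k^{md})\to\infty,\qquad f(\theta_k^{ag})\to\infty .
\]
\end{theorem}

Below the critical step size, one policy gives both guarantees.

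\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $\{\mu_k\}$ be positive and nondecreasing, with $\{\mu_k/k\}$ nonincreasing and
\begin{equation}\label{eq:mu}
\mu_k\le c\min\{\Lambda_k,\,k/L\}\qquad\text{for all }k.
\end{equation}
Run Algorithm 1 on $f\in\F$, in any dimension, with
\begin{equation}\label{eq:policy}
\beta_k=\frac1{2L},\qquad\lambda_k=\frac1{2L}+\mu_k,\qquad\alpha_k=\frac{\lambda_k}{A_k}.
\end{equation}

a) If $B_N:=\sum_{k=1}^N\lambda_k\|\epsilon_k\|^2\le\Delta$, then
\begin{equation}\label{eq:descent}
f(\theta_N^{ag})+\frac1{8L}\sum_{k=1}^N\|\nabla f(\theta_k^{md})\|^2\le f(\theta_0)+8B_N .
\end{equation}
In particular, $\min_{k\le N}\|\nabla f(\theta_k^{md})\|^2\le72L\Delta/N$.

b) If $f$ is convex and has a minimizer, then
\begin{equation}\label{eq:convex}
f(\theta_N^{ag})-\min f\le\frac2{N\lambda_N}\Bigl[R_f^2+2\Bigl(\sum_{k=1}^N\lambda_k\|\epsilon_k\|\Bigr)^2+\frac2L\sum_{k=1}^NA_k\|\epsilon_k\|^2\Bigr].
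\end{equation}
\end{theorem}

\begin{corollary}\label{cor:minimax}
If $d$ is large enough in terms of $N$, the best convex rate of a safe gradient method with budget $N$ is, up to absolute constant factors,
\begin{equation}\label{eq:minimax}
\frac L{N^2}+\frac1{N\Lambda_N}=\frac L{N^2}+\inf_{p\ge2}\frac{L_p^{2/p}\Delta^{1-2/p}}{N^{2-2/p}} .
\end{equation}
If $\Lambda_N\le N/L$, this holds in every dimension. One policy for Algorithm 1 attains \eqref{eq:minimax} for all $N$ at once, and with exact gradients it satisfies $f(\theta_N^{ag})\le f(\theta_0)$ on all of $\F$.
\end{corollary}

Some remarks delimit these results. First, Theorem \ref{thm:lower} covers restarts and all other deterministic safeguards computed from gradients. It also covers running an accelerated and a conservative method side by side and then choosing between their outputs from the gradients seen. It does not cover methods with accurate likelihood values, which can compare $\hat\theta$ with $\theta_0$ directly, or randomized methods. Second, the convex rate is uniform in $R_f$, as in \cite{gl16,nguyen18}, and the hard instance of Theorem \ref{thm:lower} depends on $N$. The instance of Theorem \ref{thm:diverge} does not. Third, the policy \eqref{eq:policy} needs the bounds $\Delta$ and $L_p$, and our constant $c$ is too small to serve as a tuning rule.

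\section{Examples}\label{sec:examples}

Table \ref{tab:rates} evaluates \eqref{eq:minimax} as $N\to\infty$ for a fixed class. The implied constants in this section may depend on the class.

\begin{table}[ht]
\centering
\caption{Critical step sizes, and the best convex rates of safe gradient methods. The lower bound in the last row needs a large dimension.}\label{tab:rates}
\medskip
\begin{tabular}{lll}
\hline
Derivative bounds & Order of $\Lambda_k$ & Best rate\\
\hline
up to order $q$ & $k^{1-2/q}$ & $N^{-(2-2/q)}$\\
up to order $4$ & $k^{1/2}$ & $N^{-3/2}$\\
$L_p^{1/p}\asymp p^\sigma$, $\sigma>0$ & $k/(\log k)^{2\sigma}$ & $(\log N)^{2\sigma}/N^2$\\
$L_p^{1/p}\asymp p$ (analytic) & $k/(\log k)^2$ & $(\log N)^2/N^2$\\
$L_p^{1/p}\asymp1$ & $k$ & $N^{-2}$\\
\hline
\end{tabular}
\end{table}

\subsection{Finitely many derivatives}

Let $q\ge3$, $L_q<\infty$, and $L_p=\infty$ for $p>q$. For large $k$ the supremum in \eqref{eq:critical} is attained at $p=q$. If $\delta>1-2/q$, then $k^\delta/\Lambda_k\to\infty$. By Theorem \ref{thm:diverge}, the policy \eqref{eq:source} then diverges on some $f\in\F$, however small $a$ is. So does every other monotone policy with $\lambda_k$ of order $k^\delta$.

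If $0\le\delta\le1-2/q$, Theorem \ref{thm:upper} applies to
\[
\lambda_k=\frac1{2L}+ak^\delta,\qquad 0<a\le c\min\{L^{-1},\,L_q^{-2/q}\Delta^{2/q-1}\}.
\]
Suppose that $\|\epsilon_k\|\le b\,k^{-(1+\delta+\delta_1)}$ for some $\delta_1>0$. Then the three error sums in the theorem converge, and $B_N\le\Delta$ for all $N$ when $b$ is small enough. This single policy therefore has both the convex rate $N^{-(1+\delta)}$ and the nonconvex rate $1/N$, for which \cite{nguyen18} uses two policies.

\subsection{Analytic log likelihoods}

Suppose that $L_p^{1/p}\asymp p^\sigma$ with $\sigma>0$. With $t=(\log k)/p$ we have $k^{-1/p}p^{-\sigma}=(\log k)^{-\sigma}t^\sigma e^{-t}$. The factor $t^\sigma e^{-t}$ is bounded, and it is of order one at $p=\lceil\log k\rceil$. Hence $r_k\asymp(\log k)^{-\sigma}$. A standard multimodal member of the case $\sigma=1$ is the Cauchy location model,
\[
f(\theta)=\sum_{i=1}^m\log\bigl(1+(\theta-y_i^*)^2\bigr),
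\]
for which one can take $L_p=2m\,(p-1)!$.

For any class, $r_k$ is nonincreasing with limit $\limsup_pL_p^{-1/p}$. Indeed, $(\Delta/k)^{1/p}$ tends to $1$ as $p\to\infty$, tends to $0$ as $k\to\infty$, and is at most $1$ for $k\ge\Delta$. Consequently, safe gradient methods have convex rate $O(N^{-2})$ if and only if $\liminf_pL_p^{1/p}<\infty$. When this condition fails, every monotone policy with $\lambda_k$ of order $k$ diverges on some $f\in\F$. In particular, analytic bounds do not make the convex policy of \cite{gl16} valid for unconstrained nonconvex problems, even if its step sizes are multiplied by a small constant.

\section{Conclusion}\label{sec:conclusion}

When concavity is in doubt, the smoothness of the log likelihood determines how large the exponent $\delta$ of accelerated iterated filtering can be. Under bounds on derivatives up to order $q$, the convex and nonconvex guarantees can be combined in one monotone policy exactly up to $\delta=1-2/q$. No safe deterministic method that uses only scores has a convex rate of better order. It would be useful to know the sharp constant in the critical step size, and how accurate the likelihood estimates of the particle filter must be before they allow larger steps.

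\appendix
\section{Proofs}

We write $x_k=\theta_k^{ag}$, $y_k=\theta_k^{md}$, $z_k=\theta_k$ and $g_k=\nabla f(y_k)$, and we translate so that $\theta_0=0$. Put $u_k=z_k-x_k$ and $v_k=\alpha_{k+1}u_k$. When $\beta_k=\beta$, Algorithm 1 gives $u_0=v_0=0$ and
\begin{equation}\label{eq:rec}
y_k=x_{k-1}+v_{k-1},\qquad x_k=y_k-\beta\hat g_k,\qquad u_k=(1-\alpha_k)u_{k-1}-(\lambda_k-\beta)\hat g_k .
\end{equation}
Let $\sinc t=\sin(\pi t)/(\pi t)$, so that $\int_\R\sinc^2=1$. We use Bernstein's inequality \cite[Chapter 11]{boas}: if an entire function of exponential type at most $\nu$ is bounded by $1$ on $\R$, then its $j$th derivative is bounded by $\nu^j$ on $\R$.

The negative results hide a rise of $f$ between the query points. This is the fooling function argument of quadrature theory \cite{bakhvalov}; see \cite{temlyakov} for versions with trigonometric polynomials. The trace computation below is in the spirit of \cite{landau}.

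\begin{lemma}\label{lem:fool}
For any $n$ real numbers there is a smooth $\psi:\R\to[0,1]$ that vanishes at each of them and satisfies $\int_\R(1-\psi)\le n$ and $|\psi^{(j)}|\le(2\pi)^j$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Consider the real functions in $L^2(\R)$ with Fourier transform supported in $[-\pi,\pi]$. In this Hilbert space, evaluation at $t$ is the inner product with the unit vector $\sinc(\cdot-t)$. Let $e_1,\dots,e_m$, $m\le n$, be an orthonormal basis for the span of these vectors at the given points. Let $\Pi$ be the projection onto that span, and set
\[
\psi(t)=1-\|\Pi\sinc(\cdot-t)\|^2=1-\sum_{i=1}^me_i(t)^2 .
\]
The first expression lies in $[0,1]$ and vanishes at the given points. The second shows that $\int(1-\psi)=m$ and that $\psi$ is entire of exponential type at most $2\pi$. Bernstein's inequality gives the derivative bounds.
\end{proof}

The positive result uses a modified energy, an idea from backward error analysis \cite{hlw}. The next lemma is an Euler--Maclaurin correction with two additional features. Its weights are small, and the same weights serve for every order $p$. Its last step is the spectral gap argument behind the Bohr--Favard inequality.

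\begin{lemma}\label{lem:weights}
There are a constant $M$ and real weights $(\omega_j)_{j\in\mathbb Z}$, decaying faster than any power of $|j|$, such that
\begin{equation}\label{eq:weights}
\sum_j\omega_j=0,\qquad\sum_j|\omega_j|\le\frac1{80},\qquad\sum_j|j||\omega_j|\le\frac12+\frac1{80},
\end{equation}
and such that the functional
\[
\mathcal T\phi=\phi(0)-\phi(-1)+\sum_j\omega_j\bigl(\phi(j)-\phi(j-1)\bigr)-\phi'(0)
\]
satisfies $|\mathcal T\phi|\le M^p\|\phi^{(p)}\|_\infty$ for all $p\ge2$ and all $\phi\in C^p(\R)$ with $\phi''$ bounded.
\end{lemma}

\begin{proof}
Let $m=80$. Put $\omega^0_{\pm m}=\pm1/(4m)$, and $\omega_j^0=0$ otherwise. Then $\sum|\omega_j^0|=1/160$ and $\sum|j||\omega_j^0|=1/2$. The function
\[
H(\xi)=\frac{i\xi}{1-e^{-i\xi}}-1-\sum_j\omega_j^0e^{ij\xi}
=\frac{i\xi}{1-e^{-i\xi}}-1-\frac{i\sin m\xi}{2m}
\]
is smooth on $[-\pi,\pi]$, with $H(0)=H'(0)=0$ and $H(-\xi)=\overline{H(\xi)}$.

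Let $\chi$ be smooth, real and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\xi_0<1$, expand $H(\xi)\chi(\xi/\xi_0)=\sum_j\omega_j^1e^{ij\xi}$ on $[-\pi,\pi]$. The coefficients are real and decay faster than any power. Because $H$ has a double zero, this function and its second derivative are bounded uniformly in $\xi_0$. They vanish outside an interval of length $4\xi_0$. Parseval's identity gives $\sum(1+j^4)|\omega_j^1|^2=O(\xi_0)$, and the Cauchy--Schwarz inequality gives $\sum(1+|j|)|\omega_j^1|=O(\xi_0^{1/2})$. Fix $\xi_0$ so that the last sum is at most $1/160$, and put $\omega=\omega^0+\omega^1$. Then
\begin{equation}\label{eq:symbol}
1+\sum_j\omega_je^{ij\xi}=\frac{i\xi}{1-e^{-i\xi}}\qquad\text{for }|\xi|\le\xi_0 .
\end{equation}
The value at $\xi=0$ gives $\sum\omega_j=0$, so \eqref{eq:weights} holds.

It follows that $\mathcal T$ vanishes on affine functions. Taylor's formula gives $\phi(j)=\phi(0)+j\phi'(0)+\int\kappa_j\phi''$, with kernels satisfying $\|\kappa_j\|_1=j^2/2$. Therefore $\mathcal T\phi=\int\kappa\phi''$ for a fixed $\kappa\in L^1(\R)$. By \eqref{eq:symbol}, $\mathcal T$ vanishes on $t\mapsto e^{i\xi t}$ for $|\xi|\le\xi_0$. The Fourier transform of $\kappa$ is continuous, so it vanishes on all of $[-\xi_0,\xi_0]$.

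Take a real even Schwartz function $Q$ with $\int Q=1$ and Fourier transform supported in $[-\xi_0,\xi_0]$. Then $Q*\kappa=0$. Writing $U\varphi=\varphi-Q*\varphi$, we get $\int\kappa\varphi=\int\kappa\,U\varphi$ for every bounded continuous $\varphi$. Hence $\mathcal T\phi=\int\kappa\,U^{p-2}\phi''$. Now
\[
U\varphi(x)=\int Q(t)\bigl(\varphi(x)-\varphi(x-t)\bigr)\,dt,
\]
and an iterated difference of $\phi''$ with increments $t_1,\dots,t_{p-2}$ is at most $|t_1\cdots t_{p-2}|\,\|\phi^{(p)}\|_\infty$ in absolute value. Thus
\[
|\mathcal T\phi|\le\|\kappa\|_1\Bigl(\int|tQ(t)|\,dt\Bigr)^{p-2}\|\phi^{(p)}\|_\infty ,
\]
and we may take $M=\max\{\|\kappa\|_1^{1/2},\int|tQ(t)|\,dt\}$.
\end{proof}

Put $\Omega(r)=\inf\{L_pr^p:p\ge2,\ L_p<\infty\}$. The usual descent inequality loses a multiple of $L\|v_k\|^2$ at each iteration. The next lemma replaces this loss by $\Omega(M\|v_k\|)$, at the price of a term that involves only the final velocity and the changes of velocity.

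\begin{lemma}\label{lem:energy}
Let $f$ satisfy Assumption \ref{ass:smooth} and let $\beta=1/(2L)$. Let $v_0=0$, and let $v_k,\epsilon_k$, $1\le k\le n$, be arbitrary vectors. Define $y_k=x_{k-1}+v_{k-1}$, $g_k=\nabla f(y_k)$, $\hat g_k=g_k+\epsilon_k$, $x_k=y_k-\beta\hat g_k$ and $w_k=v_k-v_{k-1}$. Then, for an absolute constant $C_1$,
\begin{align*}
f(x_n)-f(x_0)\le{}&\sum_{k=1}^n\Bigl[\ip{g_k}{v_k}+\Omega(M\|v_{k-1}\|)-\frac{3\beta}8\|g_k\|^2+\frac{5\beta}8\|\epsilon_k\|^2\Bigr]\\
&+C_1L\Bigl(\|v_n\|^2+\sum_{k=1}^n\|w_k\|^2\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
For a sequence of vectors write $|g|_2=(\sum_{k=1}^n\|g_k\|^2)^{1/2}$. Put
\[
S=(|g|_2^2+|\epsilon|_2^2)^{1/2},\qquad V=\|v_n\|+|w|_2 ,
\]
so that $|g|_2\le S$ and $|\hat g|_2\le\sqrt2S$. The letter $C$ denotes constants that depend only on the fixed weights of Lemma \ref{lem:weights}. Define
\[
\Psi(y,v)=\sum_j\omega_jf(y+jv).
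\]
The series converges absolutely because $f$ grows at most quadratically. Also $\Psi(y,0)=0$.

Lemma \ref{lem:weights}, applied to $\phi(t)=f(y_k+tv_{k-1})$, gives
\[
f(y_k)+\Psi(y_k,v_{k-1})\le f(x_{k-1})+\Psi(x_{k-1},v_{k-1})+\ip{g_k}{v_{k-1}}+\Omega(M\|v_{k-1}\|).
\]
Since $\nabla f$ is $L$-Lipschitz and $L\beta=1/2$,
\begin{equation}\label{eq:gradstep}
f(x_k)\le f(y_k)-\beta\ip{g_k}{\hat g_k}+\frac\beta4\|\hat g_k\|^2 .
\end{equation}
Adding these inequalities over $k$, we obtain
\begin{equation}\label{eq:sum}
\begin{split}
f(x_n)-f(x_0)\le{}&\sum_{k=1}^n\Bigl[\ip{g_k}{v_{k-1}}+\Omega(M\|v_{k-1}\|)-\beta\ip{g_k}{\hat g_k}+\frac\beta4\|\hat g_k\|^2\Bigr]\\
&+J-\Psi(x_n,v_n),
\end{split}
\end{equation}
where $J=\sum_{k=1}^n[\Psi(x_k,v_k)-\Psi(y_k,v_{k-1})]$.

To bound $J$, put $G_k^j=\nabla f(y_k+jv_{k-1})$ and $e_k^j=-\beta\hat g_k+jw_k$. Then $x_k+jv_k=y_k+jv_{k-1}+e_k^j$. Taylor's formula and the Cauchy--Schwarz inequality give
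\begin{equation}\label{eq:J}
J\le\sum_j|\omega_j|\Bigl(|G^j|_2|e^j|_2+\frac L2|e^j|_2^2\Bigr),\qquad |e^j|_2\le\beta|\hat g|_2+|j|V .
\end{equation}
We claim that
\begin{equation}\label{eq:G}
|G^j|_2\le2|g|_2+\frac{|j|}2|\hat g|_2+2Lj^2V .
\end{equation}

First consider the indices $k$ with $1\le k+j\le n$. Let $I_k$ be the set of the $|j|$ integers $i$ with $\min(k,k+j)\le i<\max(k,k+j)$. We have $y_{i+1}-y_i=v_i-\beta\hat g_i$, and $\|v_i-v_{k-1}\|\le\sum_{l\in I_k}\|w_l\|$ for $i\in I_k$. Comparing $y_k+jv_{k-1}$ with $y_{k+j}$ therefore gives
\[
\|G_k^j\|\le\|g_{k+j}\|+L\sum_{i\in I_k}\bigl(\beta\|\hat g_i\|+|j|\|w_i\|\bigr).
\]
By Minkowski's inequality, the $\ell^2$ norm over these $k$ is at most $|g|_2+\frac{|j|}2|\hat g|_2+Lj^2|w|_2$.

There are at most $|j|$ other indices $k$. For each of them, $k-1$ is within $|j|$ of $0$ or of $n$, so $\|v_{k-1}\|\le\|v_n\|+|j|^{1/2}|w|_2$. We use $\|G_k^j\|\le\|g_k\|+L|j|\|v_{k-1}\|$. The $\ell^2$ norm over these $k$ is then at most $|g|_2+Lj^2V$. This proves \eqref{eq:G}.

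Insert \eqref{eq:G} in \eqref{eq:J}. By \eqref{eq:weights}, the terms without $V$ add up to
\[
\beta\sum_j|\omega_j|\Bigl(2|g|_2|\hat g|_2+\frac{|j|}2|\hat g|_2^2+\frac14|\hat g|_2^2\Bigr)
\le\frac\beta4|\hat g|_2^2+\frac{2\sqrt2+3/2}{80}\beta S^2
\le\frac\beta4|\hat g|_2^2+\frac\beta{16}S^2 .
\]
Since $\sum|j|^3|\omega_j|<\infty$, the terms with $V$ add up to at most $C(SV+LV^2)$.

The same bound $C(SV+LV^2)$ holds for $|\Psi(x_n,v_n)|$. To see this, expand $f$ at $x_n$, and use $\sum\omega_j=0$ and $\|\nabla f(x_n)\|\le\|g_n\|+\frac12\|\hat g_n\|$. Replacing $\ip{g_k}{v_{k-1}}$ by $\ip{g_k}{v_k}$ in \eqref{eq:sum} costs at most $SV$ in total. The lemma now follows from
\[
-\ip{g_k}{\hat g_k}+\tfrac12\|\hat g_k\|^2=-\tfrac12\|g_k\|^2+\tfrac12\|\epsilon_k\|^2,\qquad
CSV\le\frac\beta{16}S^2+8C^2LV^2,
\]
and $V^2\le2\|v_n\|^2+2|w|_2^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

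\begin{proof}
We may assume $r_N<\infty$. All functions below depend only on the first coordinate, which we call $x$. Put $h=2\pi r_N$, $R=8Nh$ and
\[
f_0(x)=\Delta(1-x/R)^2 .
\]
Since $f_0''=2\Delta/R^2\le\Delta/(Nr_N^2)\le L$, this is a convex member of $\F$, and $R_{f_0}=R$. Run the method on $f_0$. Let $t_1,\dots,t_N$ and $\hat x$ be the first coordinates of its queries and of its output. Suppose that $\gamma R^2\le\Delta/16$. Then $f_0(\hat x)\le\Delta/16$, so $\hat x\ge3R/4$.

Take $\psi$ from Lemma \ref{lem:fool} for the points $t_k/h$, and set
\[
f(x)=f_0(x)+\frac{4\Delta}R\int_0^x\psi(t/h)\,dt .
\]
We have $f(0)=\Delta$ and $f\ge0$ on $[0,\infty)$. For $x<0$, the bound $\psi\le1$ gives $f(x)\ge\Delta(1+x/R)^2\ge0$. For $p\ge2$,
\[
|f^{(p)}|\le\frac{\Delta}{32N^2h^2}\mathbf 1_{\{p=2\}}+\frac\Delta{2Nh}\Bigl(\frac{2\pi}h\Bigr)^{p-1}
\le\frac\Delta N\Bigl(\frac{2\pi}h\Bigr)^p=\frac{\Delta}{Nr_N^p}\le L_p .
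\]
Thus $f\in\F$. The gradients of $f$ and $f_0$ agree at every query. By induction, the method makes the same queries on $f$ and returns the same point. However,
\[
f(\hat x)\ge\frac{4\Delta}R(\hat x-Nh)\ge\frac52\Delta>f(0)+\Delta ,
\]
so the method is not safe. We conclude that $\gamma>\Delta/(16R^2)=1/((64\pi)^2N\Lambda_N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diverge}}

\begin{proof}
First run \eqref{eq:rec} with $\hat g_k=-1$ for all $k$, and let $t_k$ be the resulting value of $y_k$. Since $1-\alpha_k=A_{k-1}/A_k$,
\[
A_ku_k=\sum_{j=1}^kA_j(\lambda_j-\beta)\ge\frac{A_k^2}2-\beta\,\frac{k+1}2A_k .
\]
Here we used $A_j\le(j/k)A_k$, which holds because $\{\lambda_k\}$ is nondecreasing. With $\alpha_{k+1}\le2/(k+1)$, it follows that
\begin{equation}\label{eq:gaps}
t_{k+1}-t_k=\beta+\alpha_{k+1}u_k\ge\frac{\alpha_{k+1}A_k}2=\frac{\lambda_{k+1}A_k}{2(\lambda_{k+1}+A_k)}\ge\frac{\lambda_k}4 .
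\end{equation}
The hypothesis implies $r_n<\infty$. Put $h=6\pi r_n$, $s=\Delta/(16nh)$ and $\zeta_k=st_k/h$. For $k\ge n$, \eqref{eq:gaps} gives
\[
\zeta_{k+1}-\zeta_k\ge\frac{\Delta\lambda_n}{64nh^2}=\frac{\lambda_n}{(48\pi)^2\Lambda_n}\ge4 .
\]

We now build three functions $\psi_i$, each satisfying $|\psi_i^{(j)}|\le(2\pi)^j$ for all $j\ge0$. Let $\psi_1$ be given by Lemma \ref{lem:fool} for $\zeta_1,\dots,\zeta_n$.

The second function vanishes at the remaining points. For $j,k>n$, let $W_{jk}=\sinc^2(\zeta_j-\zeta_k)$ if $j\ne k$, and let $W_{kk}=0$. The row sums of $W$ are at most $2\sum_{i\ge1}(4\pi i)^{-2}=1/48$. Hence $b+Wb=\mathbf 1$ has a solution with $\|b\|_\infty\le48/47$. The equation then shows that $b_k>0$, and therefore that $b_k\le1$. Define
\[
\psi_2(t)=1-\sum_{k>n}b_k\sinc^2(t-\zeta_k).
\]
Then $\psi_2(\zeta_k)=0$ for $k>n$. By the separation of the points,
\[
\sum_{k>n}\sinc^2(t-\zeta_k)\le1+2\sum_{i\ge1}\frac1{\pi^2(4i-2)^2}=\frac{17}{16}.
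\]
Every finite truncation of $\psi_2$ is thus bounded by $1$ in absolute value, and it has exponential type at most $2\pi$. Bernstein's bounds for the truncations pass to $\psi_2$ by the Arzel\`a--Ascoli theorem. For $X\ge0$,
\[
\int_0^X(1-\psi_2)\le\int_\R\sinc^2(t)\,\#\{k>n:\zeta_k\in[-t,X-t]\}\,dt\le\frac X4+1 .
\]

The third function is $\psi_3(t)=\int_{-\infty}^t\sinc^2$. It increases from $0$ to $1$, with $\psi_3(0)=1/2$ and $\psi_3(-1)\le\pi^{-2}$. Its derivative bounds follow from those of $\sinc^2$.

Let $\psi=\psi_1\psi_2\psi_3$. It vanishes at every $\zeta_k$, and Leibniz's rule gives $|\psi^{(j)}|\le(6\pi)^j$. In particular, it is real analytic. Set
\[
F(t)=-t+8\int_0^t\psi .
\]
The three factors lie in $[-1,1]$, so $1-\psi\le\sum_i(1-\psi_i)$. For $t\ge0$ this yields
\[
F(t)\ge-t+8\Bigl(t-n-\frac t4-1-\frac t2\Bigr)\ge t-16n .
\]
For $t<0$ we use $\psi\le\psi_3$ and obtain $F(t)\ge|t|-8(\frac12+|t|/\pi^2)\ge|t|/6-4$. Altogether,
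\[
F(0)=0,\qquad F(t)\ge\frac{|t|}6-16n,\qquad F'(\zeta_k)=-1,\qquad |F^{(p)}|\le(6\pi)^p\quad(p\ge2).
\]

Finally, put $f(x)=\frac\Delta{16n}F(x/h)$. Then $f(0)-\inf f\le\Delta$ and $|f^{(p)}|\le\Delta/(nr_n^p)\le L_p$, so $f\in\F$. Moreover, $f$ tends to infinity in both directions, and $f'(st_k)=-s$ for all $k$. The recursion is linear in the gradients, so induction shows that Algorithm 1 on $f$ has $y_k=st_k$ and $x_k=s(t_k+\beta)$. Both sequences tend to infinity by \eqref{eq:gaps}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
With $M$ and $C_1$ from Lemmas \ref{lem:weights} and \ref{lem:energy}, fix $c\in(0,1/16]$ such that
\begin{equation}\label{eq:c}
288\,cM^2\le1,\qquad 8cM^2+128\,cC_1\le\tfrac18,\qquad 32\,c^2C_1\le\tfrac18 .
\end{equation}
Write $\beta=1/(2L)$. The sequence $\{\lambda_k\}$ is nondecreasing and $\{\lambda_k/k\}$ is nonincreasing. Hence $\frac{k+1}2\lambda_k\le A_k\le k\lambda_k$, and
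\begin{equation}\label{eq:alpha}
\frac1k\le\alpha_k\le\frac2{k+1},\qquad
1-\alpha_{k+1}\le\frac{\alpha_{k+1}}{\alpha_k}=\frac{\lambda_{k+1}}{\lambda_k}(1-\alpha_{k+1})\le1 .
\end{equation}
In particular, the policy is monotone.

\emph{Part a).} Define the kinetic energies $K_0=0$ and $K_k=\alpha_{k+1}\|u_k\|^2/(2\mu_k)$, and put $T_n=K_n+\sum_{k=1}^nK_k/k$. By \eqref{eq:rec}, \eqref{eq:alpha} and the monotonicity of $\{\mu_k\}$,
\begin{align*}
\ip{\hat g_k}{v_k}&=\frac{\alpha_{k+1}}{\mu_k}\ip{(1-\alpha_k)u_{k-1}-u_k}{u_k}\\
&\le\frac{\alpha_{k+1}}{2\mu_k}\bigl((1-\alpha_k)^2\|u_{k-1}\|^2-\|u_k\|^2\bigr)
\le\Bigl(1-\frac1k\Bigr)K_{k-1}-K_k .
\end{align*}
The sum over $k\le n$ is at most $-K_n-\sum_{k<n}K_k/(k+1)\le-T_n/2$. We also have
\begin{equation}\label{eq:v}
\|v_k\|^2=2\alpha_{k+1}\mu_kK_k\le4\mu_kK_k/k ,
\end{equation}
and so $|\ip{\epsilon_k}{v_k}|\le K_k/(8k)+8\mu_k\|\epsilon_k\|^2$. Consequently,
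\begin{equation}\label{eq:kinetic}
\sum_{k=1}^n\ip{g_k}{v_k}\le-\frac38T_n+8\sum_{k=1}^n\mu_k\|\epsilon_k\|^2 .
\end{equation}

Next, $v_k=q_kv_{k-1}-\alpha_{k+1}\mu_k\hat g_k$, where $q_k=(1-\alpha_k)\alpha_{k+1}/\alpha_k$. By \eqref{eq:alpha}, $1-4/k\le q_k\le1$. The bound $\mu_k\le ck/L$ gives $\alpha_{k+1}\mu_k\le2c/L$ and, through \eqref{eq:v}, $L\|v_k\|^2\le4cK_k$. For $w_k=v_k-v_{k-1}$ we obtain
\[
L\|w_k\|^2\le128\,cK_{k-1}/k^2+16\,c^2\beta\|\hat g_k\|^2 ,
\]
and therefore
\begin{equation}\label{eq:w}
L\Bigl(\|v_n\|^2+\sum_{k=1}^n\|w_k\|^2\Bigr)\le128\,cT_n+32\,c^2\beta\sum_{k=1}^n\bigl(\|g_k\|^2+\|\epsilon_k\|^2\bigr).
\end{equation}

We now use the critical step size. Suppose that $K_k\le36\Delta$ for some $k\ge1$. Since $\mu_k\le c\Lambda_k$, there is a $p\ge2$ with $L_p<\infty$ and $\mu_k\le2c\,L_p^{-2/p}(k/\Delta)^{1-2/p}$. By \eqref{eq:v},
\begin{equation}\label{eq:Omega}
\Omega(M\|v_k\|)\le L_p(M\|v_k\|)^p\le\frac\Delta k\Bigl(\frac{8cM^2K_k}\Delta\Bigr)^{p/2}\le8cM^2\frac{K_k}k .
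\end{equation}
The last step holds because $8cM^2K_k/\Delta\le288\,cM^2\le1$.

We prove by induction that $K_n\le36\Delta$ for all $n\le N$. Let $1\le n\le N$, and assume the bound for all smaller indices. The terms $\Omega(M\|v_k\|)$ in Lemma \ref{lem:energy} have $k<n$, and the one with $k=0$ vanishes. We may thus insert \eqref{eq:kinetic}, \eqref{eq:w} and \eqref{eq:Omega} in that lemma. By \eqref{eq:c}, the result is
\begin{equation}\label{eq:final}
f(x_n)+\frac14T_n+\frac\beta4\sum_{k=1}^n\|g_k\|^2\le f(x_0)+8\sum_{k=1}^n\lambda_k\|\epsilon_k\|^2 .
\end{equation}
Assumption \ref{ass:gap} and $B_N\le\Delta$ now give $K_n\le T_n\le36\Delta$, which completes the induction. Inequality \eqref{eq:final} with $n=N$ implies \eqref{eq:descent}. It also gives $\sum_{k\le N}\|g_k\|^2\le72L\Delta$.

\emph{Part b).} This is the usual convex argument \cite{gl16}, with the errors treated in the manner of \cite{schmidt11}. Let $x^*$ be the minimizer nearest to $x_0$, and put
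\[
P_k=A_k\bigl(f(x_k)-f(x^*)\bigr)+\tfrac12\|z_k-x^*\|^2 .
\]
Convexity and the identity $A_ky_k=A_{k-1}x_{k-1}+\lambda_kz_{k-1}$ give
\[
A_kf(y_k)\le A_{k-1}f(x_{k-1})+\lambda_kf(x^*)+\lambda_k\ip{g_k}{z_{k-1}-x^*}.
\]
The update of $z_k$ gives
\[
\lambda_k\ip{\hat g_k}{z_{k-1}-x^*}=\tfrac12\|z_{k-1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2+\tfrac12A_k\alpha_k\lambda_k\|\hat g_k\|^2 ,
\]
and $\alpha_k\lambda_k\le\beta+2c/L\le5\beta/4$. Combining these relations with \eqref{eq:gradstep}, we find
\begin{align*}
P_k-P_{k-1}&\le\lambda_k\|\epsilon_k\|\|z_{k-1}-x^*\|+\beta A_k\Bigl(\|\epsilon_k\|\|\hat g_k\|-\frac18\|\hat g_k\|^2\Bigr)\\
&\le\lambda_k\|\epsilon_k\|\sqrt{2P_{k-1}}+A_k\|\epsilon_k\|^2/L .
\end{align*}
Let $P=\max_{0\le k\le N}P_k$ and $E=\sum_{k\le N}\lambda_k\|\epsilon_k\|$. Summation gives
\[
P\le\tfrac12R_f^2+E\sqrt{2P}+\frac1L\sum_{k=1}^NA_k\|\epsilon_k\|^2 .
\]
Since $E\sqrt{2P}\le P/2+E^2$ and $A_N\ge N\lambda_N/2$, this proves \eqref{eq:convex}.
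\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
By \eqref{eq:critical}, $\Lambda_k$ is nondecreasing and $\Lambda_k/k$ is nonincreasing. Theorem \ref{thm:upper} therefore applies with $\mu_k=c\min\{\Lambda_k,k/L\}$ and $\epsilon_k=0$. Part a) gives $f(\theta_N^{ag})\le f(\theta_0)$. Part b) gives the convex rate $(2/c)\max\{L/N^2,1/(N\Lambda_N)\}$.

Theorem \ref{thm:lower} gives the lower bound of order $1/(N\Lambda_N)$ in every dimension, which suffices when $\Lambda_N\le N/L$. For the other term we use the following classical result \cite{ny83,nem92}. Given $N$, $L$ and $R$, and $d$ large enough in terms of $N$, every deterministic method with $N$ first-order queries has error at least $c'LR^2/N^2$ on some convex quadratic with Hessian norm at most $L$ and a minimizer within distance $R$ of the start. Here $c'>0$ is absolute. For $R^2=2\Delta/L$, all these quadratics belong to $\F$. Hence $\gamma\ge c'L/N^2$.
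\end{proof}

\end{document}
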